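\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}^{re}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EQ}{\mathbf{E}_{\mathbf{Q}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

\title[A short proof of the self-normalized CLT in high dimensions]
{A short proof of the Central Limit Theorem and Berry--Esseen rate
for self-normalized sums in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be the component-wise self-normalized sum of $n$ independent centered
random vectors in $\bbr^p$, each with iid components. Das proved that a moment of
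order $2+\delta$ suffices for the normal approximation of $T_n$, uniformly over
hyper-rectangles, with $p$ exponential in a power of $n$. His proof rests on the
self-normalized moderate deviation theorem of Jing, Shao and Wang. We give a short
proof in which the only limit theorem used is the classical Berry--Esseen inequality
for sums of independent real random variables. The random denominator is handled by
cutting the sample into two blocks and conditioning on one of them. The same argument
gives Das's results under a fourth moment, in the domain of attraction of the normal
law, and for Student's $t$-statistic. It also removes the logarithm of the sample size
from his Berry--Esseen rates.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider independent mean zero random vectors $X_i=(X_{i1},\dots,X_{ip})$,
$1\le i\le n$, and suppose that the components of each $X_i$ are independent and
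identically distributed (iid). Their law may change with $i$. The self-normalized sum
$T_n$ and, for $n\ge2$, the studentized sum $W_n$ are the vectors with components
$$
T_{nj}=\frac{\sum_{i}X_{ij}}{\sqrt{\sum_{i}X_{ij}^2}},\qquad
W_{nj}=\frac{\sqrt n\,\bar X_{nj}}{\sqrt{(n-1)^{-1}\sum_{i}(X_{ij}-\bar X_{nj})^2}},
$$
where $\bar X_{nj}=n^{-1}\sum_iX_{ij}$, $0/0=0$, and $\pm a/0=\pm\infty$ for $a>0$.
Let $Z$ be a standard Gaussian vector in $\bbr^p$, and let $\A$ be the class of
hyper-rectangles $\prod_{j\le p}([a_j,b_j]\cap\bbr)$ with
$-\infty\le a_j\le b_j\le\infty$. Put
$$
\tau_n=\sup_{A\in\A}\big|\PP(T_n\in A)-\PP(Z\in A)\big|,\qquad
\gamma_n=\sup_{A\in\A}\big|\PP(W_n\in A)-\PP(Z\in A)\big|.
$$
The uniform central limit theorem (UCLT) for $T_n$ is the statement $\tau_n\to0$.

For sums with a deterministic normalization, UCLTs with $\log p$ growing like a power
of $n$ are usually proved under exponential moment conditions; see \cite{CCK17} and,
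for independent components, \cite{DL}. Das \cite{Das} showed that polynomial moments
are enough for $T_n$. His main theorem, Theorem \ref{theo:1} below, allows
$\log p=o(n^{\delta/(2+\delta)})$ when the standardized moments of order $2+\delta$
are bounded. The case of a threshold common to all components had been studied in
\cite{FHY}. Later work treats dependent components, for iid vectors and by much longer
arguments; see \cite{CTUK}, \cite{SuZ}, \cite{Das26} and the references there.

The purpose of this paper is to prove the theorems of \cite{Das} briefly and from
first principles. The original proof has two parts. The first is a Cram\'er-type
estimate for one self-normalized sum. It is quoted from \cite{JSW}, \cite{RW} or
\cite{SG}, according to the moment condition, and it holds most of the difficulty. The
second part sorts the endpoints of the rectangle into four ranges and maximizes a
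function of these endpoints. We replace the first part by Lemma \ref{lem:scalar}, which
we prove in full and which covers all three moment conditions. We replace the second by
Lemma \ref{lem:product}, in which the endpoints enter through a single number.

The main point is the proof of Lemma \ref{lem:scalar}. The event $\{T_{nj}>x\}$ is
compared with $\{L>0\}$, where $L$ is a sum of bounded independent variables. Outside
a negligible set, the two events can differ only if $L$ lies in a random interval
$J(R)$. Here $R$ is the number of large observations plus the deviation of the
truncated sum of squares. The obstacle is that $L$ and $R$ are dependent. However,
$J(r)$ increases with $r$, and $R$ is at most the largest of four variables, each
depending on only one of two blocks of the sample. Given that block the interval is
fixed, and the classical Berry--Esseen inequality applies to the other block.

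The scalar estimate itself is essentially known, and what we offer is its proof. Under
$2+\delta$ moments it is due to Jing, Shao and Wang \cite{JSW}, following Shao
\cite{S99}. Their long proof was simplified by Wang \cite{W11} and by Shao and Zhou
\cite{SZ}. The proof in \cite{SZ}, which is the closest to ours, uses a randomized
concentration inequality obtained by Stein's method (Theorem 4.1 there), a separate
estimate for atypical denominators (Proposition 5.2), and a separate theorem for $x\le1$
(Theorem 2.2). The conditioning argument above does the work of all three. Several of
its ingredients are borrowed. The truncation level, the linearization of the
denominator and the exponential change of measure come from \cite{S99} and \cite{JSW}.
So does the removal of large observations by the Cauchy--Schwarz inequality, which we
use in the form found in \cite[Lemma 4.2]{LSSX}. Conditioning on part of the sample is
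an old device for nonlinear statistics (see, e.g., \cite{BG}), and a related block-wise
bound for a quadratic remainder appears in \cite{WD}. The telescoping of a product in
Lemma \ref{lem:product} is also the starting point of \cite{Das}.

Section \ref{sec:main} states the UCLTs for $T_n$, Section \ref{sec:t} those for $W_n$,
and Section \ref{sec:BE} the Berry--Esseen bounds which imply them. All proofs are in
Section \ref{sec:pf}. We do not revisit the examples by which \cite{Das} shows that the
rates are optimal.

\section{UCLT for self-normalized sums}\label{sec:main}

When the moments involved are finite and $B_n^2=\sum_i\E X_{i1}^2>0$, write
$$
d_{n,k}=B_n\Big(\sum_{i=1}^n\E|X_{i1}|^{2+k}\Big)^{-1/(2+k)}
$$
for the Lyapunov ratio. When all the $X_{ij}$ are copies of one non-degenerate variable
$X$, let $h(s)=\E X^2I(|X|\le s)$ and $\kappa_n=\sup\{s>0:nh(s)\ge s^2\}$. This set is
bounded, and it is nonempty for large $n$. Whenever it is nonempty, define
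$$
\delta_{n,0}=n\PP(|X|>\kappa_n)+n\kappa_n^{-1}\big|\E XI(|X|\le\kappa_n)\big|
+n\kappa_n^{-3}\E|X|^3I(|X|\le\kappa_n).
$$

\subsection{Growth of $p$ under at most three moments}

We begin with the main theorem, which is \cite[Theorem 1]{Das}.

\begin{theo}\label{theo:1}
Fix $0<\delta\le1$. Suppose that $\E|X_{i1}|^{2+\delta}<\infty$ for every $i$ and that
$d_{n,\delta}\to\infty$. If $\log p=o(d_{n,\delta}^2)$, then $\tau_n\to0$. Further,
there is an absolute constant $c\in(0,1/8]$ such that, if $0<\epsilon<c$ and
$\log p\le\epsilon d_{n,\delta}^2$, then
$$\limsup_{n\to\infty}\tau_n<\epsilon^{(1+\delta)/3}.$$
\end{theo}

In the iid case the variance may even be infinite.

\begin{theo}\label{theo:2}
Let the $X_{ij}$ be iid copies of a non-degenerate mean zero variable in the domain of
attraction of the normal law. Then $\delta_{n,0}\to0$, and $\tau_n\to0$ if
$\log p=o(\delta_{n,0}^{-2/3})$.
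\end{theo}

This contains both assertions of \cite[Theorem 2]{Das}, where the law is symmetric and
$\log p=O(\delta_{n,0}^{-1/3})$.

\subsection{Growth of $p$ under four moments}

Without skewness the range is larger, as in \cite[Theorem 3]{Das}.

\begin{theo}\label{theo:3}
Suppose that $\max_{i\le n}\E X_{i1}^4=O(1)$, that $\liminf_nB_n^2/n>0$, and that
$\E X_{i1}^3=0$ for every $i$. If $\log p=o(\sqrt n)$, then $\tau_n\to0$. Further, there
is $c\in(0,1/8]$ such that $\limsup_n\tau_n<\epsilon$ if $0<\epsilon<c$ and
$\log p\le\epsilon\sqrt n$.
\end{theo}

\section{Application to Student's $t$-statistic}\label{sec:t}

Since $W_{nj}=T_{nj}\sqrt{(n-1)/(n-T_{nj}^2)}$, we have Efron's identity \cite{E}: for
$x\ge0$,
\begin{equation}\label{eq:efron}
\{\pm W_{nj}>x\}=\{\pm T_{nj}>y\},\qquad y=x\Big(1+\frac{x^2-1}{n}\Big)^{-1/2}.
\end{equation}
The change from $x$ to $y$ turns out to cost no more than the error already present.
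This gives \cite[Theorem 4]{Das}.

\begin{theo}\label{theo:4}
Theorems \ref{theo:1}--\ref{theo:3} also hold with $\gamma_n$ in place of $\tau_n$.
\end{theo}

\section{Berry--Esseen rates}\label{sec:BE}

All the preceding statements follow from non-asymptotic bounds.

\begin{theo}\label{theo:5}
Let $\ell=\log(ep)$. There is an absolute constant $C$ such that the following hold for
all $p\ge1$ and $n\ge1$ (with $n\ge2$ for $\gamma_n$).
\begin{itemize}
\item[(a)] If $0<\delta\le1$ and $\E|X_{i1}|^{2+\delta}<\infty$ for every $i$, then
$$\tau_n,\gamma_n\le C\,\ell^{(2+\delta)/2}\,d_{n,\delta}^{-(2+\delta)}.$$
\item[(b)] If the $X_{ij}$ are iid and $\delta_{n,0}$ is defined, then
$\tau_n,\gamma_n\le C\,\ell^{3/2}\delta_{n,0}$.
\item[(c)] If $\E X_{i1}^4<\infty$ and $\E X_{i1}^3=0$ for every $i$, then
$\tau_n,\gamma_n\le C\big(\ell^{1/2}d_{n,2}^{-2}+\ell^{2}d_{n,2}^{-4}\big)$.
\end{itemize}
\end{theo}

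Part (a) implies \cite[Theorem 6]{Das}, which assumes $p\ge3$ and $d_{n,\delta}\ge1$ and
has $\log(pd_{n,\delta})$ in place of $\ell$. For iid entries with a third moment it gives
the rate $(\log p)^{3/2}n^{-1/2}$, which is the order of the lower bound in
\cite[Proposition 4.1]{Das}. Part (b) improves the rate
$\delta_{n,0}\log^3(p/\delta_{n,0})$ of \cite[Theorem 5]{Das}, in which
$\delta_{n,0}\to0$.

\begin{remark}
The proof uses the independence of the components, but not the equality of their laws.
If the laws vary with $j$, Theorem \ref{theo:5} holds with the smallest of the $p$
Lyapunov ratios in (a) and (c), and with the largest $\delta_{n,0}$ in (b).
\end{remark}

\section{Proofs of the results}\label{sec:pf}

Let $\Phi$ be the standard normal distribution function and $\tail=1-\Phi$. The letter
$C$ and the symbol $O(\cdot)$ stand for absolute constants. We use the elementary bounds
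\begin{equation}\label{eq:mills}
C^{-1}\frac{e^{-x^2/2}}{\max(1,x)}\le\tail(x)\le e^{-x^2/2},\qquad x\ge0,
\end{equation}
and the classical Berry--Esseen inequality \cite[Chapter V]{P}: if $Y_i$ are finitely many
independent variables with finite third moments and $\sigma^2=\sum_i\Var Y_i>0$, then
\begin{equation}\label{eq:BE}
\sup_t\Big|\PP\Big(\sum_i(Y_i-\E Y_i)\le\sigma t\Big)-\Phi(t)\Big|
\le C\sigma^{-3}\sum_i\E|Y_i|^3 .
\end{equation}

\subsection{Auxiliary lemmas}

For Theorem \ref{theo:1}, the first lemma is needed only with $\E\xi_i=0$ and
$v_i=\E\xi_i^2$, and then $\Delta_i\le6\E|\xi_i|^{2+\delta}$. The general form has the
same proof and gives the other theorems.

\begin{lem}\label{lem:scalar}
Let $\xi_1,\dots,\xi_n$ be independent real random variables and
$T=\sum_i\xi_i/(\sum_i\xi_i^2)^{1/2}$. Let $x\ge0$ and $\lambda=\max(1,x)$, and let
$v_i\ge0$ be numbers with $\sum_iv_i=\lambda^2$. Put $\eta_i=\xi_iI(|\xi_i|\le1)$,
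$$
\Delta_i=\PP(|\xi_i|>1)+|\E\eta_i|+|\E\eta_i^2-v_i|+|\E\eta_i^3|+\E\eta_i^4
+\lambda^{-2}\E|\eta_i|^3,
$$
and $\Delta=\sum_i\Delta_i$. There is an absolute constant $c_0>0$ such that
$\Delta\le c_0$ implies
$$|\PP(T>x)-\tail(x)|\le C\Delta\,\tail(x).$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
For $c_0\le1/36$ we have
\begin{equation}\label{eq:v}
v_i^2\le2\E\eta_i^4+2\Delta_i^2\le4\Delta_i,\qquad\text{so that}\quad v_i\le1/3.
\end{equation}
Put $\theta=x/\lambda\in[0,1]$ and $g(u)=u-\theta u^2/2$, and define
$$
U=\sum_i\eta_i^2,\qquad N=\sum_iI(|\xi_i|>1),\qquad R=N+|U-\lambda^2|,\qquad
L=\sum_ig(\eta_i)-\frac{\theta\lambda^2}{2}.
$$
Let $J(r)=[-r^2,0]$ for $0\le r<1$ and $J(r)=[-r,\infty)$ for $r\ge1$. These intervals
increase with $r$.

\smallskip
\emph{Step 1: if exactly one of $T>x$ and $L>0$ holds, then $R\ge\lambda^2$ or
$L\in J(R)$.}
Suppose first that $R<1$. Then $N=0$, so $T>x$ if and only if
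$$
\sum_i\eta_i-x\sqrt U=L+\frac\theta2\big(\sqrt U-\lambda\big)^2
$$
is positive. Since $|\sqrt U-\lambda|\le|U-\lambda^2|=R$, the two conditions can disagree
only if $-R^2\le L\le0$.

Now suppose that $1\le R<\lambda^2$. Then $\lambda=x$, $\theta=1$ and $N<x^2$. If $L>0$,
then $L\in J(R)$. If $T>x$, put $D=(\sum_i\xi_i^2-U)^{1/2}$. Two applications of the
Cauchy--Schwarz inequality give
$$
\sum_i\eta_i+\sqrt N D\ \ge\ \sum_i\xi_i\ >\ x\sqrt{U+D^2}\ \ge\
\sqrt{(x^2-N)U}+\sqrt N D .
$$
Hence $\sum_i\eta_i\ge\min(x^2-N,U)\ge(x^2+U)/2-R$, which says that $L\ge-R$.

\smallskip
\emph{Step 2: the probability that $L>0$.}
Let $M=\E e^{\theta L}$ and $d\QQ=M^{-1}e^{\theta L}d\PP$. Under $\QQ$ the $\xi_i$ are
still independent, and the law of $\xi_i$ is reweighted by
$e^{\theta g(\eta_i)}/\E e^{\theta g(\eta_i)}\le e^2$. If the first four derivatives of
$f$ are $O(1)$ on $[-1,1]$, Taylor's formula gives
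$$\E f(\eta_i)=f(0)+\tfrac12f''(0)v_i+O(\Delta_i).$$
Apply this to $e^{\theta g(u)}=1+\theta u+O(|u|^3)$ and to its products with $g(u)$,
$g(u)^2$ and $u^2$. With \eqref{eq:v}, we obtain
$\E e^{\theta g(\eta_i)}=1+O(\Delta_i)$ and
\begin{equation}\label{eq:moments}
\EQ g(\eta_i)=\frac{\theta v_i}{2}+O(\Delta_i),\qquad
\Var_{\QQ}g(\eta_i)=v_i+O(\Delta_i),\qquad
\EQ\eta_i^2=v_i+O(\Delta_i).
\end{equation}
Also
\begin{equation}\label{eq:third}
\EQ|g(\eta_i)|^3\le C\E|\eta_i|^3\le C\lambda^2\Delta_i .
\end{equation}
Thus $M=e^{-x^2/2}(1+O(\Delta))$, and under $\QQ$ the variable $L$ has mean $O(\Delta)$
and variance $\lambda^2+O(\Delta)$. For small $c_0$, \eqref{eq:BE} therefore yields
$\sup_t|\QQ(L\le t)-\Phi(t/\lambda)|\le C\Delta/\lambda$. The function
$e^{-\theta t}I(t>0)$ has total variation at most $2$, and its integral against
$d\Phi(t/\lambda)$ is $e^{x^2/2}\tail(x)$. So, by integration by parts and
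\eqref{eq:mills},
\begin{equation}\label{eq:mainterm}
\PP(L>0)=M\,\EQ\big[e^{-\theta L}I(L>0)\big]
=M\big(e^{x^2/2}\tail(x)+O(\Delta/\lambda)\big)=\tail(x)(1+O(\Delta)).
\end{equation}

\smallskip
\emph{Step 3: the probability of disagreement.}
As $v_i\le\lambda^2/3$, we can split $\{1,\dots,n\}$ into two blocks, on each of which the
$v_i$ sum to at least $\lambda^2/3$. Consider the four variables
$G=4|\sum_{i\in B}y_i|$, where $B$ is one of the blocks and either
$y_i=I(|\xi_i|>1)$ for all $i$ or $y_i=\eta_i^2-v_i$ for all $i$. The largest of the four
is at least $R$. Since $J$ is increasing, Step 1 gives
\begin{equation}\label{eq:union}
|\PP(T>x)-\PP(L>0)|\le\sum_G\Big\{\PP(G\ge\lambda^2)+\PP\big(L\in J(G)\big)\Big\}.
\end{equation}

Fix one such $G$. We have $|y_i|\le1$, and by \eqref{eq:v} and \eqref{eq:moments} the
first two moments of $y_i$ are $O(\Delta_i)$ under both $\PP$ and $\QQ$. So
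$e^{\pm8y_i}$ has mean $1+O(\Delta_i)$ under both. Independence and the inequality
$r^2e^r\le(e^r-1)^2\le e^{2r}+e^{-2r}-2$, valid for $r\ge0$, now give
\begin{equation}\label{eq:G}
\E\,G^2e^G\le C\Delta,\qquad\EQ G^2e^G\le C\Delta .
\end{equation}
By Markov's inequality and \eqref{eq:mills},
$\PP(G\ge\lambda^2)\le C\Delta e^{-\lambda^2}\le C\Delta\tail(x)$.

For the other term, work under $\QQ$ and condition on $(\xi_i)_{i\in B}$. This fixes $G$.
It makes $L$ a constant plus $\sum_{i\notin B}g(\eta_i)$, whose variance is at least
$\lambda^2/4$ for small $c_0$. By \eqref{eq:BE} and \eqref{eq:third}, $L$ falls in any given
interval of length $t$ with conditional probability at most $C(t+\Delta)/\lambda$.
It follows that
$$
\EQ\big[e^{-\theta L}I(L\in J(G))\,\big|\,(\xi_i)_{i\in B}\big]
\le C\,(G^2e^G+\Delta)/\lambda .
$$
Indeed, if $G<1$, then $J(G)$ has length $G^2$ and the integrand is at most $e$. If $G\ge1$
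and $x\ge1$, then $\theta=1$, and cutting $J(G)$ into unit intervals gives the bound
$C\lambda^{-1}\sum_{k\ge0}e^{G-k}$. If $G\ge1$ and $x<1$, then $\lambda=1$ and the integrand
is at most $e^G$. Taking expectations and using \eqref{eq:G}, we get
$$
\PP\big(L\in J(G)\big)=M\,\EQ\big[e^{-\theta L}I(L\in J(G))\big]
\le CM\Delta/\lambda\le C\Delta\tail(x).
$$
The lemma now follows from \eqref{eq:mainterm} and \eqref{eq:union}.
\end{proof}

\begin{lem}\label{lem:product}
Let $H=(H_1,\dots,H_p)$ have independent components with values in $[-\infty,\infty]$. Let
$\rho:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\rho(\lambda)/\lambda^4$
nonincreasing. Suppose that, for all $j$ and both signs,
\begin{equation}\label{eq:hyp}
|\PP(\pm H_j>x)-\tail(x)|\le\rho(\lambda)\tail(x)
\end{equation}
whenever $x\ge0$, $\lambda=\max(1,x)$ and $\rho(\lambda)\le1$. Then, with $\ell=\log(ep)$,
$$\sup_{A\in\A}|\PP(H\in A)-\PP(Z\in A)|\le64\,\rho(\sqrt\ell).$$
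\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Put $x_0=2\sqrt\ell\ge2$ and $r=\rho(x_0)\le16\rho(\sqrt\ell)$. We prove the bound $4r$,
and may assume $r\le1/2$. We claim that
\begin{equation}\label{eq:allx}
|\PP(\pm H_j>x)-\tail(x)|\le r\Big(\tail(x)+\frac1{2p}\Big)
\qquad\text{for all }x\in\bbr .
\end{equation}
For $0\le x\le x_0$ this follows from \eqref{eq:hyp}. For
$x_0\le x\le x_1:=x_0r^{-1/4}$ we have $\rho(x)\le r(x/x_0)^4\le1$. Since
$x^4e^{-x^2/2}$ decreases on $[2,\infty)$, the error there is at most
$$r(x/x_0)^4\,\tail(x)\le re^{-x_0^2/2}\le r/(4p).$$
At $x=x_1$ the left side equals $\tail(x_1)$. Hence both tails are at most $r/(2p)$ at
$x_1$, and so also beyond it. For $x<0$, pass to complements and left limits and use
$\tail(|x|)\le\tail(x)$. This proves \eqref{eq:allx}.

By monotone convergence it suffices to treat bounded $A=\prod_j[a_j,b_j]$. Let
$u_j=\PP(H_j\notin[a_j,b_j])$, $w_j=\PP(Z_j\notin[a_j,b_j])$ and $s=\sum_jw_j$. By
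\eqref{eq:allx}, $|u_j-w_j|\le r(w_j+1/p)$. Thus $\min(u_j,w_j)\ge(w_j-1/p)/2$, and
$\sum_{j\ne k}\min(u_j,w_j)\ge s/2-1$ for every $k$. Telescoping gives
\[
\Big|\prod_j(1-u_j)-\prod_j(1-w_j)\Big|
\le\sum_k|u_k-w_k|\prod_{j\ne k}e^{-\min(u_j,w_j)}
\le r(s+1)e^{1-s/2}\le4r. \qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{theo:5}]
Fix $j$, a sign and $x\ge0$, and let $\lambda=\max(1,x)$. We apply Lemma \ref{lem:scalar} to
a positive multiple of $(\pm X_{ij})_{i\le n}$, so that $T=\pm T_{nj}$.

In cases (a) and (c), take $\xi_i=\pm\lambda X_{ij}/B_n$ and $v_i=\E\xi_i^2$. Then
$\E\eta_i=-\E\xi_iI(|\xi_i|>1)$. In case (a), each of the six terms of $\Delta_i$ is at most
$\E|\xi_i|^{2+\delta}$, so
$$\Delta\le\rho_0(\lambda):=6(\lambda/d_{n,\delta})^{2+\delta}.$$
In case (c) we also have $\E\eta_i^3=-\E\xi_i^3I(|\xi_i|>1)$, so each of the first five terms
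is at most $\E\xi_i^4$. By the Cauchy--Schwarz inequality,
$\sum_i\E|\xi_i|^3\le\lambda(\sum_i\E\xi_i^4)^{1/2}$. Hence
$$\Delta\le\rho_0(\lambda):=5\lambda^4d_{n,2}^{-4}+\lambda d_{n,2}^{-2}.$$
In case (b), take $\xi_i=\pm\lambda X_{ij}/\kappa_n$, $\zeta_i=\xi_iI(|\xi_i|\le\lambda)$ and
$v_i=\E\zeta_i^2$. Since $h$ is nondecreasing, approaching $\kappa_n$ from both sides shows
that $nh(\kappa_n)=\kappa_n^2$, that is, $\sum_iv_i=\lambda^2$. As
$\eta_i=\zeta_iI(|\zeta_i|\le1)$, each term of $\Delta_i$ is at most
$\PP(|\xi_i|>\lambda)+|\E\zeta_i|+\E|\zeta_i|^3$. Hence
$$\Delta\le\rho_0(\lambda):=6\lambda^3\delta_{n,0}.$$

In every case, Lemma \ref{lem:scalar} shows that
\begin{equation}\label{eq:Ttail}
\PP(\pm T_{nj}>x)=\tail(x)\big(1+O(\rho_0(\lambda))\big)
\qquad\text{if }\rho_0(\lambda)\le c_0 .
\end{equation}
So Lemma \ref{lem:product} applies to $H=T_n$ with $\rho=C\rho_0$, for a large absolute $C$.
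It gives $\tau_n\le C\rho_0(\sqrt\ell)$, as required.

For $W_n$, suppose again that $\rho_0(\lambda)\le c_0$, and let $y$ be as in
\eqref{eq:efron}. Then $0\le y\le\lambda$. Also $|y-x|\le\lambda^3/n$, because
$|(1+u)^{-1/2}-1|\le|u|$ for $u\ge-1/2$. By \eqref{eq:mills}, the derivative of $\log\tail$
is $O(\lambda)$ on $[0,\lambda]$. The Cauchy--Schwarz inequality and \eqref{eq:v} now give
$$
|\log\tail(y)-\log\tail(x)|\le C\lambda^4/n\le C\sum_iv_i^2\le C\rho_0(\lambda).
$$
Combining this with \eqref{eq:efron} and with \eqref{eq:Ttail} at $y$, we see that
\eqref{eq:Ttail} holds for $W_{nj}$ as well. Lemma \ref{lem:product} gives
$\gamma_n\le C\rho_0(\sqrt\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:1}]
By Theorem \ref{theo:5}(a), $\tau_n\le C\big((1+\log p)/d_{n,\delta}^2\big)^{1+\delta/2}$,
which gives the first assertion. Put $c=\min(1/8,C^{-3/2})$. If $0<\epsilon<c$ and
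$\log p\le\epsilon d_{n,\delta}^2$, then
\[
\limsup_{n\to\infty}\tau_n\le C\epsilon^{1+\delta/2}
\le C\epsilon^{2/3}\epsilon^{(1+\delta)/3}<\epsilon^{(1+\delta)/3}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2}]
A standard description of the domain of attraction of the normal law
\cite[Lemma 1]{CSW} says that $s^2\PP(|X|>s)$, $s\E|X|I(|X|>s)$ and
$s^{-1}\E|X|^3I(|X|\le s)$ are all $o(h(s))$ as $s\to\infty$. Since $\E X=0$,
$\kappa_n\to\infty$ and $nh(\kappa_n)=\kappa_n^2$, it follows that $\delta_{n,0}\to0$. Now
apply Theorem \ref{theo:5}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:3}]
The assumptions give a constant $K$ with $d_{n,2}^{-4}\le K/n$ for large $n$. By Theorem
\ref{theo:5}(c), $\tau_n\le C(\sqrt{K\ell/n}+K\ell^2/n)$. This tends to $0$ if
$\log p=o(\sqrt n)$. If $\log p\le\epsilon\sqrt n$, its upper limit is at most
$CK\epsilon^2$, which is less than $\epsilon$ for $\epsilon<c=\min(1/8,(CK)^{-1})$.
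\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:4}]
The last three proofs use $\tau_n$ only through Theorem \ref{theo:5}, which gives the same
bounds for $\gamma_n$.
\end{proof}

\end{document}
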